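# A gain-independent stabilizability threshold for discrete-time linear quadratic control driven by fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar linear quadratic problem with constant coefficients and multiplicative fractional noise, where the control enters both the drift and the noise coefficient. For Hurst parameter $H>1/2$ we find a threshold $a_H$ for the effective pole $\alpha$ of the system. The optimal cost is bounded in the horizon $N$ if $|\alpha|<a_H$, and equals $(|\alpha|/a_H)^{2N+o(N)}$ if $|\alpha|>a_H$. The threshold depends neither on the control gain nor on the noise intensity, and $1<a_H<2^{1/4}$. For $H\le 1/2$, in contrast, any pole can be stabilized once the noise is weak enough. For $H>1/2$, $|\alpha|>a_H$ and vanishing noise, we also determine the critical horizon at which the cost leaves its noise-free value.

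## 1 Introduction

The stochastic maximum principle of Peng [3] was carried over to discrete time by Lin and Zhang [4]. Linear systems with fractional noises were treated in continuous time by Hu and Zhou [5] and by Duncan and Pasik-Duncan [6]. Han and Li [1] obtained a maximum principle for discrete-time systems with fractional noises and applied it to the linear quadratic (LQ) problem on a fixed horizon. Their estimates deteriorate as the horizon grows. Their infinite-horizon theory [2] uses a discount $e^{-\lambda n^\gamma}$ with $\gamma>1$.

For white noise, the limit of long-horizon LQ control is the uncertainty threshold principle of Athans, Ku and Gershwin [7]. Elia [8] studied it for fading channels, and Ranade and Sahai [9] extended it to all moments for independent gains. Li, Lu and Su [10] treated a colored noise with finite impulse response under linear time-invariant feedback. In these results the tolerable instability is governed by a signal-to-noise ratio. Moment stability of linear equations driven by fractional Brownian motion (FBM) is discussed in [11]. Related investment problems appear in [13, 14]. We know of no earlier threshold for a control gain with long memory.

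In this paper we determine when the LQ problem of [1, Section 4] has a cost that is bounded in the horizon. Let $B^H$ be a standard FBM, $\xi_n=B^H(n+1)-B^H(n)$ and $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$. The state satisfies

$$X_{n+1}=X_n+AX_n+Bu_n+\varepsilon(CX_n+Du_n)\xi_n,\qquad X_0=x, \tag{1.1}$$

and the optimal cost over adapted controls is

$$J_N^*=\inf_u\frac12\,\mathbb E\Big[\sum_{n=0}^{N-1}(QX_n^2+Ru_n^2)+GX_N^2\Big]. \tag{1.2}$$

We assume throughout:

**(H1)** All coefficients and $x$ are real constants, with $x\ne0$, $BD\neq0$, $\varepsilon,Q,R>0$ and $G\ge0$.

Define the effective pole and the normalized gain by

$$\alpha=1+A-\frac{BC}{D},\qquad \beta=\frac{B}{\varepsilon D}.$$

For $H=1/2$ the cost is bounded exactly when $\alpha^2<1+\beta^2$ [7]. We prove that for $H>1/2$ the gain disappears from the threshold. There is a number $a_H$, depending only on $H$, with the following properties.

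- The cost is bounded if $|\alpha|<a_H$. If $|\alpha|\ge a_H$, then $N^{-1}\log J_N^*\to2\log(|\alpha|/a_H)$ (Theorem 3).
- We have $1<a_H<2^{1/4}$, and $\log a_H\sim\kappa(H-\frac12)^2$ as $H\downarrow\frac12$, with an explicit $\kappa$ (Theorem 1).
- If $|\alpha|>a_H$ and $\varepsilon\to0$, there is a sharp critical horizon of order $\varepsilon^{-2/(2H-1)}$. Below it the long-horizon cost tends to the noise-free value, and above it the cost is exponentially large (Theorem 4).

For example, no adapted control keeps the second moment of

$$X_{n+1}=1.2\,X_n+(1+\varepsilon\xi_n)u_n$$

bounded, for any $H>1/2$ and any $\varepsilon>0$. So the LQ results of [1] cannot be made uniform in the horizon by assuming that the noise is weak or that $H$ is slightly above $1/2$.

**Remark 1.** For $H>1/2$, the noise cancels the gain $\beta$ over $N$ steps at a probabilistic cost of order $\exp(-c\beta^2N^{2-2H})$. This cost is invisible on the exponential scale.

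The main difficulty is to obtain matching bounds. Distant blocks of the noise remain dependent, and a nearly optimal control may behave wildly on rare paths. We modify an arbitrary control so that paths with many large values become negligible. On the remaining paths the blocks decouple.

Section 2 introduces a reduced problem and estimates $a_H$. Section 3 finds the exact decay rate of the reduced problem. Section 4 returns to (1.1)–(1.2).

## 2 Difference equations with a fractional gain

In Sections 2 and 3, $H\in(1/2,1)$ and $d=H-\frac12$. The letter $c$ denotes constants that may change from line to line.

A *strategy* is a sequence of Borel functions $k_n=k_n(z_0,\dots,z_{n-1})$. It defines

$$Y_N(z)=\prod_{n=0}^{N-1}(1-k_nz_n).$$

Write $\mathbb E_\beta$ for expectation when $z_n=\beta+\xi_n$, and put

$$V_N(\beta)=\inf_k\mathbb E_\beta Y_N^2,\qquad a_H=\limsup_{N\to\infty}V_N(0)^{-1/(2N)}. \tag{2.1}$$

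This is the normalization used for control capacity in [9]. It is also a mean-variance hedging problem [12].

Let $\Sigma_N$ and $p_N$ be the covariance matrix and the density of $(\xi_0,\dots,\xi_{N-1})$. For $z\in\mathbb R^N$ set

$$\|z\|^2=z^\top\Sigma_N^{-1}z,\qquad \Delta(z)=\sum_{n=1}^{N-1}(z_n-z_{n-1})^2,\qquad I_N=\|\mathbf 1\|^2,$$

where $\mathbf 1=(1,\dots,1)^\top$. We use the following standard facts.

**(F1)** The covariance $\rho(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$ is positive and decreasing on $k\ge0$. For $k\ge1$, $|\rho(k+1)-2\rho(k)+\rho(k-1)|\le ck^{2H-4}$.

**(F2)** We have $\rho(k)=\int_0^1\cos(k\pi t)f(t)\,dt$, where $f=c_HF$, $c_H=\pi^{-2d}\Gamma(2H+1)\sin\pi H$, and

$$F(t)=\sum_{j\in\mathbb Z}w_j(t)|t+2j|^{-2d},\qquad w_j(t)=\frac{4\sin^2(\pi t/2)}{\pi^2(t+2j)^2},\qquad\sum_jw_j=1.$$

See [15, Chapter 2].

**(F3)** (Kolmogorov–Szegő [16].) The $N$th root of the $N\times N$ Toeplitz determinant with integrable symbol $g\geq0$ tends to $\exp\int_0^1\log g$. The variances $\sigma_n^2=\operatorname{Var}(\xi_n\mid\mathcal F_n)$ decrease to $\sigma^2=\exp\int_0^1\log f$. Moreover, $\operatorname{Var}(\xi_n\mid\mathcal F_{n-\ell})\to\sigma^2\sum_{k=0}^\ell\psi_k^2$, where

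$$\sum_{k\ge0}\psi_ky^k=\exp\Big(\sum_{k\ge1}y^k\int_0^1\cos(k\pi t)\log f(t)\,dt\Big).$$

**(F4)** (Adenstedt [17].) The variance $1/I_N$ of the best linear unbiased estimator of the mean satisfies

$$I_N\sim\frac{N^{2-2H}}{\lambda_H},\qquad\lambda_H=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.$$

**Lemma 1.** *For $0<t\le1$ we have $4/5\le F(t)\le t^{-2d}$. There is $c_0=c_0(H)$ such that, for all $N$, $z\in\mathbb R^N$ and $b\in\mathbb R$,*

$$\|z\|^2\le c_0\sum_nz_n^2,\qquad\Delta(z)\le c_0\|z-b\mathbf 1\|^2,\qquad z_0^2\le\|z\|^2,\qquad I_N\ge N^{2-2H}. \tag{2.2}$$

*Proof.* The upper bound on $F$ holds because $|t+2j|\ge t$. Since $w_0\ge w_{-1}$, Jensen's inequality applied to these two terms gives $F\ge w_0+w_{-1}$. Put $y=1-t$. The product formula for the cosine gives

$$\frac{\cos(\pi y/2)}{1-y^2}=\prod_{j\ge1}\Big(1-\frac{y^2}{(2j+1)^2}\Big)\ge1-\frac{y^2}4.$$

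Hence

$$w_0+w_{-1}=\frac8{\pi^2}(1+y^2)\Big(\frac{\cos(\pi y/2)}{1-y^2}\Big)^2\ge\frac8{\pi^2}>\frac45.$$

The first inequality in (2.2) follows from $f\ge4c_H/5$. The second holds because the sequence $\xi_n-\xi_{n-1}$ has spectral density $4\sin^2(\pi t/2)f(t)\le\pi^2c_H$. The last two follow from the Cauchy–Schwarz inequality, $\rho(0)=1$ and $\mathbf 1^\top\Sigma_N\mathbf 1=N^{2H}$. ∎

Define, with $0\log0=0$,

$$r_k=(k+1)\log(k+1)-2k\log k+(k-1)\log(k-1),\qquad\kappa=\frac12\sum_{k\ge1}r_k^2\approx1.3.$$

**Theorem 1.** *For all $N$ and $\beta$ we have $V_N(\beta)>0$. For every $H\in(1/2,1)$,*

$$1<a_H\le(4e^2/15)^{1/4}<2^{1/4}.$$

*As $H\downarrow1/2$, $\log a_H\sim\kappa(H-\frac12)^2$.*

*Proof.* **Upper bound.** We use the martingale-measure bound familiar from mean-variance hedging [12]. Let $0<v<2\inf f$, and let $q_N$ be the density of $N$ independent $\mathcal N(0,v)$ variables. Under $q_N$, Jensen's inequality shows that each factor $|1-k_nz_n|$ has conditional mean at least $1$. Thus

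$$1\le\Big(\int|Y_N|\,q_N\,dz\Big)^2\le\mathbb E_\beta Y_N^2\int\frac{q_N(z)^2}{p_N(z-\beta\mathbf 1)}\,dz.$$

The last integral is finite, so $V_N(\beta)>0$. For $\beta=0$ it equals $\det\Sigma_N\,[v^N\det(2\Sigma_N-v\,\mathrm{Id})]^{-1/2}$. By (F3),

$$4\log a_H\le-\int_0^1\log\Big[\frac vf\Big(2-\frac vf\Big)\Big]dt. \tag{2.3}$$

Take $v=c_H$. Then $t\le v/f\le5/4$ by Lemma 1, so the bracket is at least $\frac{15}{16}t(2-t)$. Since $\int_0^1\log(t(2-t))\,dt=2\log2-2$, we get $a_H^4\le4e^2/15<2$.

**Lower bound.** Write $\xi_n=\sigma_n(m_n+\eta_n)$, where $m_n$ is $\mathcal F_n$-measurable and $\eta_n$ is standard normal and independent of $\mathcal F_n$. Fix $q>1$ and $\tau>0$ such that

$$\vartheta:=\frac2{1+\tau^2}-(2q-1)>0.$$

Let $b_n=\max(-\tau,\min(m_n,\tau))$ and $k_n=b_n/[\sigma_n(1+b_nm_n)]$. Then $1-k_n\xi_n=(1-b_n\eta_n)/(1+b_nm_n)$. Since $\log(1+b_nm_n)\ge b_n^2/(1+\tau^2)$,

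$$Y_N^2\le Z_N\exp\Big(-\vartheta\sum_{n<N}b_n^2\Big),\qquad Z_N=\prod_{n<N}(1-b_n\eta_n)^2e^{-(2q-1)b_n^2}.$$

Gaussian hypercontractivity [18] gives $\mathbb E|1-b\eta_0|^{2q}\le(1+(2q-1)b^2)^q$, so $\mathbb EZ_N^q\le1$.

Apply Hölder's inequality with exponents $q$ and $q'=q/(q-1)$, and then again over the residue classes of $n$ modulo $\ell$. Given $\mathcal F_{n-\ell}$, the variable $m_n$ is Gaussian. By (F3), its conditional variance tends to $v_\ell=\sum_{k=1}^\ell\psi_k^2$. The probability of a symmetric interval is largest when the mean is zero. Successive conditioning within each class therefore yields

$$2\log a_H\ge-\frac1{\ell q'}\log\mathbb E\exp\big(-\ell q'\vartheta\min(v_\ell\eta_0^2,\tau^2)\big). \tag{2.4}$$

The noise is not white, so $v_\ell>0$ for some $\ell$. Hence $a_H>1$.

**Asymptotics.** As $d\downarrow0$ we have $\log c_H=O(d)$, and

$$-cd\le-2d\sum_jw_j\log|t+2j|\le\log F\le2d|\log t|.$$

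So $|\log f|\le cd(1+|\log t|)$, with $c$ independent of $d$. Let $\dot f$ be the pointwise derivative of $f$ at $d=0$. By dominated convergence, $d^{-1}\log f\to\dot f$ in $L^2$ and $d^{-1}(f-1)\to\dot f$ in $L^1$. Thus $\dot f$ has mean zero and cosine coefficients $\lim\rho(k)/d=r_k$. It follows that $\int_0^1\dot f^2=4\kappa$ and $\psi_k/d\to r_k$ for $k\ge1$.

For small $d$ we have $1/f\le3/2$, so we may take $v=1$ in (2.3). The function $-\log(g(2-g))$ is at most $c(\log g)^2$ on $(0,3/2]$, and is asymptotic to $(\log g)^2$ as $g\to1$. Dominated convergence gives $\limsup d^{-2}\log a_H\le\kappa$.

For fixed $\ell,q,\tau$, the right side of (2.4) is asymptotic to $\vartheta d^2\sum_{k\le\ell}r_k^2$. Letting $\vartheta\uparrow1$ and $\ell\to\infty$ completes the proof. ∎

## 3 The exact decay rate

Call $z\in\mathbb R^L$ *$(\delta,K)$-sparse* if at most $\delta L$ of its coordinates exceed $K$ in absolute value. Let $S_n(z)$ be the sum of the first $n$ coordinates of $\Sigma_L^{-1}z$. Call $z$ *$\tau$-flat* if

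$$\max_{n\le L}|S_n(z)|\le\tau L^{1-H}(\sqrt L+\|z\|).$$

**Lemma 2.** *For every $\tau>0$ there is $\delta(\tau)>0$ with the following property. For each $K$ and all large $L$, every $(\delta(\tau),K)$-sparse vector in $\mathbb R^L$ is $\tau$-flat.*

*Proof.* By (F1), a signed sum of $m$ distinct variables $\xi_n$ has variance at most $m^{2H}$. By the Cauchy–Schwarz inequality, a $(\delta,K)$-sparse vector therefore satisfies

$$\sum_n|z_n|\le KL+(\delta L)^H\|z\|.$$

Suppose the lemma fails. Then there is a sequence of sparse vectors that are not $\tau$-flat, with $\delta\to0$, $L\to\infty$ and $KL^{1/2-H}\to0$. Dividing each vector by $\sqrt L+\|z\|$, we obtain a sequence with

$$\|z\|\le1,\qquad L^{-H}\sum_n|z_n|\to0,\qquad L^{H-1}\max_n|S_n(z)|>\tau. \tag{3.1}$$

Let $\mathcal H$ be the completion of the step functions on $[0,1]$ under the norm $\|\phi\|_{\mathcal H}^2=\mathbb E(\int\phi\,dB^H)^2$. For step functions this equals $c\int_{\mathbb R}|\hat\phi(y)|^2|y|^{1-2H}dy$ [19]. Plancherel's identity and the Cauchy–Schwarz inequality give

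$$\Big|\int_v^{v'}\phi\Big|\le c|v'-v|^{1-H}\|\phi\|_{\mathcal H}. \tag{3.2}$$

Let $\phi_z$ equal $L^H(\Sigma_L^{-1}z)_n$ on $[n/L,(n+1)/L)$. By self-similarity,

$$\|\phi_z\|_{\mathcal H}=\|z\|,\qquad\langle\phi_z,1_{[0,m/L)}\rangle_{\mathcal H}=L^{-H}\sum_{n<m}z_n,\qquad\int_0^{m/L}\phi_z=L^{H-1}S_m(z).$$

Changing the endpoint of an interval by at most $1/L$ changes its indicator by at most $L^{-H}$ in $\mathcal H$. So the first two properties in (3.1) imply that $\phi_z\to0$ weakly in $\mathcal H$. By (3.2), the primitives of $\phi_z$ tend to zero pointwise and are equicontinuous. They therefore tend to zero uniformly, which contradicts (3.1). ∎

The next lemma decouples flat blocks.

**Lemma 3.** *Given $\nu,\gamma>0$, there is $\tau>0$ such that the following holds for all large $L$. Put $L'=L+\lceil\nu L\rceil$, and let $\mathcal S$ be a finite set of nonnegative integers. At $\tau$-flat vectors $z^j$, the joint density of the blocks $(\xi_{jL'},\dots,\xi_{jL'+L-1})$, $j\in\mathcal S$, is at most*

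$$\prod_{j\in\mathcal S}e^{\gamma(L+\|z^j\|^2)}p_L(z^j).$$

*Proof.* Let $\Sigma$ be the joint covariance matrix. Put

$$e_j=\sqrt L+\|z^j\|,\qquad y^j=\Sigma_L^{-1}z^j-L^{-1}S_L(z^j)\mathbf 1.$$

The coordinates of $y^j$ sum to zero, and its partial sums are at most $2\tau L^{1-H}e_j$ in absolute value. Completing the square gives

$$2y^j\cdot z^j-(y^j)^\top\Sigma_Ly^j=\|z^j\|^2-L^{2H-2}S_L(z^j)^2\ge\|z^j\|^2-\tau^2e_j^2.$$

For $i<j$, sum by parts in both indices and use (F1):

$$\Big|\sum_{n,m}y^i_ny^j_m\,\rho((j-i)L'+m-n)\Big|\le cL^2\cdot\tau^2L^{2-2H}e_ie_j\cdot(\nu(j-i)L)^{2H-4}.$$

The powers of $L$ cancel, and $\sum_kk^{2H-4}<\infty$. For the concatenated vectors $y$ and $z$ we obtain

$$z^\top\Sigma^{-1}z\ge2y\cdot z-y^\top\Sigma y\ge\sum_j\|z^j\|^2-c_\nu\tau^2\sum_j(L+\|z^j\|^2).$$

Choose $\tau$ with $c_\nu\tau^2\le\gamma$. Each conditional variance given earlier coordinates is at least $\sigma^2$. By (F3), for large $L$,

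$$\det\Sigma\ge\sigma^{2L|\mathcal S|}\ge(e^{-\gamma L}\det\Sigma_L)^{|\mathcal S|}.$$

These two bounds prove the claim. ∎

Write $g_n=1+|z_n-z_{n-1}|$. Call a strategy *regular with constant $K_1\geq1$* if $k_0=0$ and, for $n\ge1$,

$$|k_n|\le\frac{2K_1}{1+|z_{n-1}|},\qquad|1-k_nz_n|\le K_1g_n. \tag{3.3}$$

Under $\mathbb E_\beta$ we have $\Delta(z)\le c_0\|\xi\|^2$, and $\|\xi\|^2$ is chi-square with $N$ degrees of freedom. Also $(1+v)^q\le c\,e^{v^2/(4c_0)}$ for $v\geq0$. Hence every regular strategy satisfies

$$\mathbb E_\beta|Y_N|^q\le c(q,K_1,H)^N\qquad\text{for all }q\ge1,\ N\text{ and }\beta. \tag{3.4}$$

**Lemma 4.** *Let $s\ge0$ and $\theta>0$. There are $\gamma\in(0,\theta]$, $K_1\ge1$ and $\delta_1>0$ with the following property. Given $\delta\in(0,\delta_1]$ and $M\ge1$, there is $K\geq1$ such that, for all large $L$ and all $\beta$ with $\beta^2I_L\le sL$, some regular strategy $\hat k$ with constant $K_1$ satisfies*

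$$\hat Y_L(z)^2\le e^{-ML+\Delta(z)/M}\quad(z\notin\mathcal A), \tag{3.5}$$

$$\int_{\mathcal A}\hat Y_L(z)^2e^{\gamma\|z\|^2}p_L(z)\,dz\le e^{\theta L+\beta^2I_L/2}\,V_L(\beta). \tag{3.6}$$

*Here $\mathcal A$ is the set of $(\delta,K)$-sparse vectors, and $\hat Y$ is the product associated with $\hat k$.*

*Proof.* **Constants.** Choose $\gamma\le\theta$ so small that $t^2:=1-2\gamma(c_0+3)$ is positive and $t^{-1}e^{4\gamma}\le e^\theta$. Choose $c_\gamma\geq1$ with $(1+v)^4\le c_\gamma e^{\gamma v^2}$ for $v\ge0$. Put

$$\omega=c_0\Big(1+\frac{1+s}\gamma\Big),\qquad\mu=\frac{2e^{\omega/2}}\gamma,\qquad K_1^2=c_\gamma\mu.$$

Take $\tau>0$ with $3\tau\sqrt s\le\gamma$. Take $\delta_1\le\delta(\tau)$ with $K_1^{4\delta_1}\le e^\gamma$. The constant $K$ is fixed below.

**Construction.** Let $k$ satisfy $\mathbb E_\beta Y_L^2\le2V_L(\beta)$. We run $k$ on a perturbed path $t(z+\zeta)$, where $\zeta\in\{-1,0,1\}^L$ is built recursively. Put

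$$\tilde k_n=t\,k_n\big(t(z_0+\zeta_0),\dots,t(z_{n-1}+\zeta_{n-1})\big),\qquad\Phi_n(v)=|1-\tilde k_nv|+|\tilde k_n|.$$

The triangle inequality gives

$$\Phi_n(v')\le(1+|v-v'|)\Phi_n(v),\qquad\Phi_n(v)\ge\frac1{\max(1,|v|)}. \tag{3.7}$$

Set $\hat k_0=0$. For $n\ge1$ there are three cases.

1. If $|z_{n-1}|>K$, set $\hat k_n=1/z_{n-1}$.
2. If $|z_{n-1}|\le K$ and $\Phi_n(z_{n-1})>K_1$, set $\hat k_n=0$.
3. Otherwise set $\hat k_n=\tilde k_n$ and $\zeta_n=0$.

At $n=0$ and in cases 1 and 2, choose $\zeta_n=\pm1$ after seeing $z_n$, so that $|1-\tilde k_n(z_n+\zeta_n)|=\Phi_n(z_n)$. Break ties by taking $+1$. Then $\hat k_n$ depends only on $z_0,\dots,z_{n-1}$.

Write $\hat y_n=|1-\hat k_nz_n|$ and $y_n=|1-\tilde k_n(z_n+\zeta_n)|$, so that $\prod_ny_n=|Y_L(t(z+\zeta))|$. By (3.7), $\hat y_0\le(1+|z_0|)y_0$, and for $n\geq1$:

- in case 1, $\hat y_n\le g_n/|z_{n-1}|\le g_n^2y_n$;
- in case 2, $\hat y_n=1\le g_ny_n/K_1$;
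- in case 3, $\hat y_n=y_n\le K_1g_n$ and $|\hat k_n|(1+|z_{n-1}|)\le K_1+1$.

In particular, $\hat k$ is regular with constant $K_1$. Let $n_1$ and $n_2$ count the steps in cases 1 and 2. The number of nonzero coordinates of $\zeta$ is $|\zeta|=1+n_1+n_2$. Assume $L\ge2/\delta$.

**Proof of (3.5).** If $z\notin\mathcal A$, then $n_1\ge\delta L/2$. Choose $c_M\geq1$ with $(1+v)^2\le c_Me^{v^2/M}$ for $v\geq 0$. Then

$$\hat Y_L^2\le(c_MK_1^2K^{-\delta})^Le^{\Delta(z)/M}.$$

This gives (3.5) once $K$ is large.

**Proof of (3.6).** If $z\in\mathcal A$, then $1+n_1\le2\delta L$. Hence

$$c_\gamma^{1+n_1+n_2}K_1^{-2n_2}=K_1^{2(1+n_1)}\mu^{-|\zeta|}\le e^{\gamma L}\mu^{-|\zeta|}.$$

Multiply the bounds on $\hat y_n$, use (2.2), and then sum over all possible $\zeta$:

$$\hat Y_L(z)^2\le e^{\gamma L+\gamma(c_0+1)\|z\|^2}\sum_{\zeta\in\{-1,0,1\}^L}\mu^{-|\zeta|}Y_L(t(z+\zeta))^2. \tag{3.8}$$

For large $L$, every $z\in\mathcal A$ is $\tau$-flat. Also $|\beta|L^{1-H}\le|\beta|\sqrt{I_L}\le\sqrt{sL}$. Therefore, for every $\zeta$,

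$$2|\beta S_L(z)|\le\gamma(L+\|z\|^2),\qquad2|\beta S_L(\zeta)|\le\gamma L+\frac{sc_0}\gamma|\zeta|,$$

$$\|z+\zeta\|^2\le(1+\gamma)\|z\|^2+(1+\gamma^{-1})c_0|\zeta|.$$

Expanding the square yields

$$\|t(z+\zeta)-\beta\mathbf 1\|^2\le(t^2+2\gamma)\|z\|^2+\beta^2I_L+2\gamma L+\omega|\zeta|.$$

By the choice of $t$, this means that

$$e^{\gamma(c_0+2)\|z\|^2}p_L(z)\le e^{\beta^2I_L/2+\gamma L+\omega|\zeta|/2}\,p_L(t(z+\zeta)-\beta\mathbf 1).$$

Combine this with (3.8) and change variables in each term. The left side of (3.6) is at most

$$2V_L(\beta)\,e^{\beta^2I_L/2+2\gamma L}\,t^{-L}\big(1+2e^{\omega/2}/\mu\big)^L.$$

The last factor is $(1+\gamma)^L$, and $2\le e^{\gamma L}$ for large $L$. This proves (3.6). ∎

We now repeat one good block indefinitely.

**Proposition 1.** *Let $h,s\ge0$. Suppose that for infinitely many $L$ there is $\beta_L$ with*

$$\beta_L^2I_L\le sL,\qquad e^{\beta_L^2I_L/2}V_L(\beta_L)\le e^{-hL}. \tag{3.9}$$

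*Then for all $\theta\in(0,1)$ and $M_0>0$ there are a regular strategy and a constant $c$ such that, for all $N$ and $\beta$,*

$$\mathbb E_\beta Y_N^2\le c\,e^{(8\theta-h)N-\beta^2I_N/2}+c\,e^{-M_0N}.$$

*Proof.* **Constants.** We choose them in the following order.

1. Take $\gamma,K_1,\delta_1$ from Lemma 4.
2. By (3.4) with $q=4$ and the chi-square tail bound, choose $c_1\ge1$ such that every regular strategy with constant $K_1$ satisfies $\mathbb E_\beta[Y_N^2;\ \|z-\beta\mathbf 1\|^2>c_1N]\le e^{-M_0N}$ for all $N,\beta$.
3. Put $\tau_0=\theta/(24c_1)$ and $\nu=\min\{\delta(\tau_0)/5,\ \theta/(1+h)\}$.
4. Take $\tau$ from Lemma 3 for $\nu,\gamma$, and put $\delta=\min\{\delta(\tau),\delta_1,\nu\}$.
5. Choose $M\ge\max\{1,h,c_0c_1/\theta\}$ with $M\nu\ge M_0+\theta+2\log K_1+1+c_0c_1$.
6. Take $K$ from Lemma 4. Fix $L\ge1/\nu$ satisfying (3.9) and large enough for Lemmas 2–4.

Let $L'=L+\lceil\nu L\rceil$. Run the strategy $\hat k$ of Lemma 4, built for $\beta_L$, afresh on each block $\{jL',\dots,jL'+L-1\}$. Use $k_n=0$ in the gaps. The resulting strategy is regular with constant $K_1$.

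By (3.4) it suffices to treat large $N$. By step 2 we may restrict to $\|z-\beta\mathbf 1\|^2\le c_1N$, where $\Delta(z)\le c_0c_1N$. Let $z^j$, $0\le j<j_N=\lfloor N/L'\rfloor$, be the blocks of $z$ in the complete periods. Let $\mathcal S$ be the set of those $j$ with $z^j\in\mathcal A$. By (3.5), the other blocks together contribute to $Y_N^2$ a factor at most

$$e^{-ML(j_N-|\mathcal S|)+\theta N}. \tag{3.10}$$

**Many blocks outside $\mathcal A$.** Suppose $L(j_N-|\mathcal S|)>\nu N$. By (3.3) and $(1+v)^2\le e^{1+v^2}$, all remaining steps contribute at most $(K_1^2e^{1+c_0c_1})^N$. So $Y_N^2\le e^{-M_0N}$ by step 5.

**Few blocks outside $\mathcal A$.** Let $\Omega'$ be the remaining set of paths. The gaps contain at most $2\nu N$ indices. Thus, for large $N$, each $z\in\Omega'$ is $(5\nu,K)$-sparse in $\mathbb R^N$, and hence $\tau_0$-flat.

Put $b=|\beta|\sqrt{I_N}$. Flatness and (2.2) give

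$$|S_N(z)|\le\tau_0\sqrt{I_N}\,(b+2\sqrt{c_1N}).$$

Since $\beta I_N=S_N(z)-S_N(z-\beta\mathbf 1)$, we get $b\le\sqrt{c_1N}+\tau_0(b+2\sqrt{c_1N})$. Thus $b\le4\sqrt{c_1N}$, and $|\beta S_N(z)|\le24\tau_0c_1N=\theta N$. On $\Omega'$ we therefore have

$$\frac{p_N(z-\beta\mathbf 1)}{p_N(z)}=e^{\beta S_N(z)-\beta^2I_N/2}\le e^{\theta N-\beta^2I_N/2}. \tag{3.11}$$

The final incomplete period contributes at most $[K_1(1+\sqrt{c_0c_1N})]^{2L'}\le ce^{\theta N}$. With (3.10) and $M\ge h$, this gives on $\Omega'$

$$Y_N^2\le ce^{2\theta N-hL(j_N-|\mathcal S|)}\prod_{j\in\mathcal S}\hat Y_L(z^j)^21_{\mathcal A}(z^j).$$

Fix $\mathcal S$ and integrate the last product against $p_N$. By Lemmas 2 and 3, (3.6) and (3.9), the integral is at most $e^{(2\theta-h)L|\mathcal S|}$. There are at most $2^{j_N}\le e^{\theta N}$ sets $\mathcal S$. Also $hLj_N\ge hN-2\theta N-hL'$. Together with (3.11), these bounds give

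$$\mathbb E_\beta[Y_N^2;\Omega']\le ce^{(8\theta-h)N-\beta^2I_N/2}.\qquad∎$$

**Theorem 2.** *Let $H\in(1/2,1)$.*

*(i) For all $\theta,M_0>0$ there are a regular strategy and a constant $c$ such that, for all $N$ and $\beta$,*

$$\mathbb E_\beta Y_N^2\le c\,e^{\theta N}a_H^{-2N}e^{-\beta^2I_N/2}+c\,e^{-M_0N}.$$

*(ii) If $\beta_N^2N^{1-2H}$ is bounded, then*

$$\frac1N\log V_N(\beta_N)=-2\log a_H-\frac{\beta_N^2N^{1-2H}}{2\lambda_H}+o(1).$$

*In particular, $V_N(\beta)^{1/N}\to a_H^{-2}$ for every fixed $\beta$.*

*Proof.* By (2.1), condition (3.9) holds with $\beta_L=0$ for every $h\in[0,2\log a_H)$. Proposition 1 gives (i). With (F4), this gives the upper bound in (ii).

If the lower bound in (ii) failed, then (3.9) would hold along a subsequence with some $h>2\log a_H$. Proposition 1 at $\beta=0$ would then give $\limsup N^{-1}\log V_N(0)\le-h$. This contradicts (2.1). ∎

**Remark 2.** The strategy in (i) does not depend on $\beta$. For a fixed gain, knowledge of its value, or even of its sign, does not improve the exponential rate.

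## 4 Application to linear quadratic control

The substitution $w_n=\varepsilon(CX_n+Du_n)$ turns (1.1) into

$$X_{n+1}=\alpha X_n+(\beta+\xi_n)w_n.$$

Suppose $\alpha\ne0$. Given any adapted control, put $k_n=-w_n/(\alpha X_n)$ when $X_n\neq0$, and $k_n=0$ otherwise. Then $|x\alpha^nY_n|\le|X_n|$, and so

$$\mathbb EX_n^2\ge x^2\alpha^{2n}V_n(\beta),\qquad J_N^*\ge\tfrac12Qx^2\alpha^{2(N-1)}V_{N-1}(\beta). \tag{4.1}$$

Conversely, for any $\alpha$, a regular strategy defines a control through $w_n=-\alpha k_nX_n$. Then $X_n=x\alpha^nY_n$. Since $|\beta|\le(1+|z_{n-1}|)(1+|\xi_{n-1}|)$, the first bound in (3.3) gives

$$|u_n|\le c|X_n|(1+|\xi_{n-1}|), \tag{4.2}$$

with $c$ independent of $\varepsilon$ and $\xi_{-1}:=0$. These controls have all moments, so they are admissible in the sense of [1].

Let $H>1/2$, $\chi\ge0$ and $\theta>0$. Interpolating between Theorem 2(i) and (3.4) gives a regular strategy and an exponent $p>2$ such that

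$$\big(\mathbb E_\beta|Y_n|^p\big)^{2/p}\le c\,e^{(\theta-\chi)n}a_H^{-2n}\qquad\text{whenever }\beta^2I_n\ge2\chi n. \tag{4.3}$$

By (4.2) and Hölder's inequality, for these $n$ and $\beta$,

$$\mathbb E(X_n^2+u_n^2)\le c\,e^{(\theta-\chi)n}(|\alpha|/a_H)^{2n}. \tag{4.4}$$

**Theorem 3.** *Assume (H1) and $H\in(1/2,1)$.*

*(i) If $|\alpha|<a_H$, some adapted control makes $\mathbb E(X_n^2+u_n^2)$ decay exponentially. Hence $\sup_NJ_N^*<\infty$.*

*(ii) If $|\alpha|\ge a_H$, then $N^{-1}\log J_N^*\to2\log(|\alpha|/a_H)$. Moreover, every adapted control satisfies*

$$\liminf_{n\to\infty}n^{-1}\log\mathbb EX_n^2\ge2\log(|\alpha|/a_H).$$

*Proof.* Part (i) and the upper bound in (ii) follow from (4.4) with $\chi=0$. The lower bounds follow from (4.1) and Theorem 2(ii). ∎

Nothing of this kind happens without long memory.

**Proposition 2.** *Assume (H1) and $0<H\le1/2$. If $6\alpha^2<\beta^2$, then $\sup_NJ_N^*<\infty$. In particular, this holds for all small $\varepsilon$.*

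*Proof.* Take $u_n=-(1+A)X_n/B$, so that $X_n=x(-\alpha/\beta)^n\prod_{i<n}\xi_i$. Here the operator norm of $\Sigma_n$ is at most $\sum_{k\in\mathbb Z}|\rho(k)|\le2$. Let $W_n$ be chi-square with $n$ degrees of freedom. The arithmetic–geometric mean inequality gives

$$\mathbb E\prod_{i<n}\xi_i^2\le2^n\,\mathbb E(W_n/n)^n\le6^n.\qquad∎$$

For $H>1/2$, weak noise only delays the growth. Suppose $|\alpha|>a_H$, and put

$$\Theta=\log\frac{|\alpha|}{a_H},\qquad N_c(\varepsilon)=\Big(\frac{B^2}{4\lambda_H\Theta D^2\varepsilon^2}\Big)^{1/(2H-1)}.$$

Let $J^0=\frac12Px^2$ be the infinite-horizon value without noise. Here $P$ is the positive root of

$$P=Q+\frac{(1+A)^2RP}{R+B^2P}.$$

**Theorem 4.** *Assume (H1), $H\in(1/2,1)$ and $|\alpha|>a_H$. Keep the other coefficients fixed, and let $\varepsilon\to0$ and $N\to\infty$ with $N/N_c(\varepsilon)\to T\in[0,\infty]$.*

*(i) If $T<1$, then $J_N^*\to J^0$.*

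*(ii) If $T>1$, then $N^{-1}\log J_N^*\to2\Theta\,(1-T^{1-2H})$.*

*Proof.* By (F4), $\beta^2I_N/(2N)\to2\Theta T^{1-2H}$. Fix $\chi$ with $0<\chi<2\Theta T^{1-2H}$, or $\chi=0$ if $T=\infty$. The function $n^{1-2H}$ decreases and $|\beta|\to\infty$. So (F4) shows that eventually $\beta^2I_n\ge2\chi n$ for all $n\le N$. Thus (4.3) and (4.4) apply up to time $N$.

(ii) Sum (4.4), and let $\theta\to0$ and $\chi\to2\Theta T^{1-2H}$. This gives the upper bound. The lower bound follows from (4.1) and Theorem 2(ii).

(i) Now choose $\chi>2\Theta+\theta$. Let $(\bar X,\bar u)$ be the optimal infinite-horizon pair without noise. Apply the deterministic controls $\bar u_n$ for $n<n_0$. From time $n_0$ on, apply the strategy of (4.3) to the shifted noise.

As $\varepsilon\to0$, $X_n\to\bar X_n$ in every $L^q$, $q<\infty$, for $n\le n_0$. By (4.2), (4.3) and Hölder's inequality, there is a finite $q$ such that

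$$\mathbb E(X_{n_0+n}^2+u_{n_0+n}^2)\le c\,(\mathbb E|X_{n_0}|^q)^{2/q}\,e^{-(\chi-2\Theta-\theta)n},\qquad n\le N-n_0.$$

Here $c$ does not depend on $n_0$ or $\varepsilon$. Hence $\limsup J_N^*\le J^0+c\bar X_{n_0}^2$. Letting $n_0\to\infty$ gives $\limsup J_N^*\le J^0$.

For the reverse inequality, take any controls with cost at most $J^0+1$. For $n<n_0$, the second moments of $X_n$ and $u_n$ are bounded, so

$$\mathbb EX_{n+1}=(1+A)\mathbb EX_n+B\,\mathbb Eu_n+O(\varepsilon).$$

By Jensen's inequality, $\liminf J_N^*$ is at least the noise-free value with horizon $n_0$ and no terminal cost. That value increases to $J^0$ as $n_0\to\infty$. ∎

**Remark 3.** At each fixed horizon, the optimality condition of [1] reduces to the white-noise condition at $H=1/2$. The long-horizon behaviour is discontinuous there. The threshold equals $\sqrt{1+\beta^2}$ at $H=1/2$, while it tends to $1$ as $H\downarrow1/2$.

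**Remark 4.** The obstruction concerns moments. For every $H$ and all small $\varepsilon$, the ergodic theorem shows that the feedback in Proposition 2 drives $X_n$ to zero almost surely. We do not have a closed formula for $a_H$, and we do not decide whether the cost is bounded when $|\alpha|=a_H$.
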